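# The Minimax Complexity of the Stochastic Order Oracle under Arbitrary Zero-Mean Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Order Oracle reveals only which of two points is better on one random realization of the objective. Existing guarantees for it are asymptotic and require spherically symmetric noise. We determine its minimax query complexity when the additive gradient noise has an arbitrary unknown distribution with zero mean. Let the objective be $\mu$-strongly convex with condition number $\kappa$, let $d\ge3$, and let the noise variance be at most $\sigma^2$ in every direction. Then, up to logarithmic factors, accuracy $\varepsilon$ costs

$$d\min\{d,\sqrt\kappa\}+\frac{d^2\sigma^2}{\mu\varepsilon}+\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^3$$

comparisons. The first two terms are needed even if the oracle returns numerical differences. The cubic term is the price of ordinal feedback, and it disappears unless the noise is concentrated near a single point. In dimension two the problem is still solvable with polynomially many comparisons. In dimension one no number of comparisons suffices.

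## 1 Introduction

In learning from human feedback, and in many other black-box settings, it is easier to obtain a preference between two options than a numerical score. The preferences usually come from different individuals, while the goal is the option that is best on average. This leads to the problem

$$\min_{x\in\mathbb R^d}\{f(x)=\mathbb E_\xi f(x,\xi)\},$$

where a method can only compare $f(x,\xi)$ with $f(y,\xi)$ for a fresh sample $\xi$.

This Stochastic Order Oracle was introduced by Lobanov et al. [2] and studied further by Smirnov et al. [1]. Both works take the noise to be additive in the gradient and spherically symmetric, and prove asymptotic normality. Two basic questions remain. The first, raised in [1], is how many comparisons a given accuracy requires. The second is whether the problem can be solved at all without symmetry. Repeated comparisons are votes, so they naturally locate a median, whereas the objective is a mean. We answer both questions.

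### 1.1 Our Contribution

- We show that the expected loss can be minimized with one comparison per sample under any zero-mean additive noise of finite variance. No symmetry, density or knowledge of the noise distribution is needed (Theorem 1).
- We prove matching lower bounds in the dimension, condition number, noise level and accuracy (Theorem 2). With $q\ge2$ finite moments, the optimal dependence on accuracy is $\varepsilon^{-3q/(2q-2)}$. This is $\varepsilon^{-3}$ for finite variance and $\varepsilon^{-3/2}$ for bounded noise.
- We identify the obstacle to the usual rate $\varepsilon^{-1}$: a dominant atom in the noise. Without one, signs are as useful as numerical differences, up to logarithms.
- We show that the problem is solvable to arbitrary accuracy exactly when $d\ge2$ (Theorem 3).

### 1.2 Paper Organization

Section 2 describes the oracle, the algorithm and the bounds. Section 3 concludes. All proofs are in the Appendix.

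### 1.3 Main assumptions and notations

**Notation.** Norms are Euclidean and $x^*$ is the minimizer of $f$. An *$\varepsilon$-solution* is a point with $f(x)-f(x^*)\le\varepsilon$. We put

$$\kappa=L/\mu,\qquad S=\sigma^2/(\mu\varepsilon).$$

The symbol $\tilde O$ hides polylogarithmic factors in $d,\kappa,S,\mu R^2/\varepsilon$ and the inverse failure probability. Where they appear, it also hides logarithms of $1/p,1/\rho,1/\tau$ and $\|x\|$, in units with $\mu=\varepsilon=1$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $L$-smooth, and $\|x^*\|\le R$.

**Assumption 2.** We have $f(x,\xi)=f(x)+\langle\xi,x\rangle$ and $\mathbb E\xi=0$. For some $q\in[2,\infty]$, $\|\langle\xi,\mathbf e\rangle\|_{L^q}\le\sigma$ for all unit vectors $\mathbf e$.

The method knows $\mu,L,R,\sigma,q$. For $q=\infty$, exponents are read as limits. The next assumption is optional and quantifies the absence of a dominant atom.

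**Assumption 3.** For known $p\in(0,1/2]$ and $\rho>0$, independent copies of the noise satisfy $\mathbb P(\|\xi-\xi'\|>\rho)\ge2p$.

The scale $\rho$ enters our bounds only through logarithms.

### 1.4 Related Works

The closest works are [2], which finds the limit distribution of a sign-based iteration, and [1], which adds Ruppert–Polyak averaging. We keep their additive model and remove the symmetry. Some structure on the sample functions is unavoidable, since rescaling them individually preserves every comparison but moves $x^*$ [3, 4].

Other noise models constrain the probability of a correct answer through the gap in function values [3, 5], or assume a smooth link with a common slope [4]. Under Assumption 2, the worse point may win most comparisons.

For noiseless comparisons, Zhang and Li [6] estimate gradient directions by bisection and obtain a cutting-plane method. Accelerated methods appear in [2, 7, 8], and Dorn et al. [9] prove a matching lower bound. The first term of our complexity is therefore known when $\sigma=0$. The second has the familiar form of two-point zeroth-order bounds [10]. To our knowledge, neither solvability under Assumption 2 nor the third term was known.

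We borrow several tools:

- Our far queries play the role of Lewbel's special regressor [11]. We use them for one-bit mean estimation, as studied in [12].
- We allocate samples by Levin's work investment strategy (see [13]).
- Our direction estimator combines the bisection of [6] with multilevel Monte Carlo [14]. Its use in a cutting-plane method follows the isotropic-noise idea of Marsden et al. [15].
- Our accelerated scheme adapts the line-search coupling of [16] and the normalized analysis of [7].

## 2 Algorithm and Convergence Results

### 2.1 Stochastic Order Oracle

A call at any two points $x,y\in\mathbb R^d$ draws a new independent sample $\xi$ and returns

$$\phi(x,y,\xi)=\mathsf{sign}[f(x,\xi)-f(y,\xi)].$$

Methods may be adaptive and randomized. Their cost is the worst-case number of calls.

The iteration of [1, 2] is $x_{k+1}=x_k-\eta_k\phi(x_k+\gamma\mathbf e_k,x_k-\gamma\mathbf e_k,\xi_k)\mathbf e_k$, with $\mathbf e_k$ uniform on the sphere. As $\gamma\to0$, its mean step is proportional to $\mathbb E[(\nabla f(x)+\xi)/\|\nabla f(x)+\xi\|]$. This vanishes only where $-\nabla f(x)$ is a geometric median of $\xi$. For asymmetric noise, that is generally the wrong point.

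### 2.2 Main Results

#### 2.2.1 Recovering the sign of a derivative

A **$\tau$-test** for a function $h$, at a point $x$ and in a unit direction $\mathbf e$, is a procedure that outputs a sign. Whenever $|\langle\nabla h(x),\mathbf e\rangle|>\tau$, the output must be the sign of this derivative with probability at least $2/3$.

**Lemma 1.** *Let $d\ge3$ and let Assumptions 1–2 hold. Let $p\in(0,1/2]$ be such that either Assumption 3 holds or $p\le(\tau/(100\sigma))^{q/(q-1)}$. Then a $\tau$-test for $f$ can be performed with*

$$\tilde O\big(1+\sigma^2\tau^{-2}p^{-1-2/q}\big)$$

*comparisons. In particular, $\tilde O(1+(\sigma/\tau)^{3q/(q-1)})$ comparisons always suffice.*

The idea is as follows. Far from $x^*$ the gradient is huge, so slightly tilting a comparison adds a controlled offset to the noise. This gives threshold queries on the noise distribution, which locate its mean. Matching the frequency of answers at $x$ with the frequency at the far point confines $\nabla f(x)$ to a strip. The strip is thin only if the noise has mass in the right place. We search for two directions with thin strips and intersect them.

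The same far point locates a dominant atom.

**Lemma 2.** *Let $d\ge3$, let Assumptions 1–2 hold, and suppose $\mathbb P(\|\xi-a\|\le\rho)\ge3/4$ for an unknown $a$. For $\tau\ge8\rho$, a $\tau$-test for the linear function $\langle a,\cdot\rangle$ costs $\tilde O(1+\sigma^2/\tau^2)$ comparisons.*

#### 2.2.2 Optimization with sign tests

**Lemma 3.** *Let $d\ge2$ and let Assumption 1 hold. If $\tau$-tests for $f$ cost $\tilde O(1+s^2/\tau^2)$, then an $\varepsilon$-solution can be found with probability $1-\beta$ at cost*

$$\tilde O\big(d\min\{d,\sqrt\kappa\}+d^2s^2/(\mu\varepsilon)\big).$$

*The number of tests, their inverse tolerances and the norms of the test points are polynomially bounded.*

This already settles the model of [1, 2]. Spherically symmetric noise satisfies $\|\xi\|\le\sigma\sqrt{2d}$ with probability at least $1/2$, so $\mathbb P(\langle\xi,\mathbf e\rangle>-\tau/2)\ge\frac12+\Omega(\min\{1,\tau/\sigma\})$. A majority vote is then a $\tau$-test with $s=\sigma$.

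#### 2.2.3 The algorithm

For general noise, the algorithm has three steps.

1. Assume there is no dominant atom, and run Lemma 3 with the tests of Lemma 1 for $p=1/8$.
2. Assume there is a dominant atom $a$, and estimate its direction by Lemma 2. On hyperplanes orthogonal to $a$, majority votes are essentially exact. Bisect over these hyperplanes using the general test of Lemma 1.
3. Minimize along the line through the two candidates, again with the general test.

The expensive general test is called only $\tilde O(1)$ times.

**Theorem 1.** *Let $d\ge3$ and let Assumptions 1–2 hold. With probability at least $1-\beta$, the algorithm returns an $\varepsilon$-solution after*

$$\tilde O\Big(d\min\{d,\sqrt\kappa\}+d^2S+S^{\frac{3q}{2q-2}}\Big)$$

*comparisons. Under Assumption 3, the last term can be replaced by*

$$\min\big\{S^{\frac{3q}{2q-2}},\ Sp^{-1-2/q}\big\}.\tag{1}$$

For constant $p$, the term (1) is absorbed by $d^2S$.

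#### 2.2.4 Convergence comparison

No method can do substantially better.

**Theorem 2.** *Let $\kappa\ge2$, $\mu R^2\ge900\varepsilon$ and $q<\infty$. A method that finds an $\varepsilon$-solution with probability $2/3$ on every instance satisfying Assumptions 1–2 needs*

$$\Omega_q\Big(d\min\{d,\sqrt\kappa\}+d^2S+S^{\frac{3q}{2q-2}}\Big)$$

*comparisons, even if it knows the noise distribution. The term (1) remains necessary under Assumption 3 when $p\le1/8$, $\rho\le\sqrt{\mu\varepsilon}$ and $S\ge6400$. For $q=\infty$, $\Omega(S^{3/2}/d)$ comparisons are necessary.*

The proof shows that the second term, and the first for $\kappa\ge49$, are needed even if the oracle returns the number $f(x,\xi)-f(y,\xi)$.

One adjustment is needed to compare this with [1]. The increment $\phi\,\mathbf e$ has second moment $I/d$, whereas the covariance in [1] is computed with $c^2I/d^2$, where $c=\sqrt d\,\mathbb E|e_1|$. With $I/d$, Gaussian noise and Hessian $\mu I$, that covariance corresponds to order $d^2S$ comparisons, in agreement with Theorem 2.

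**Theorem 3.** *Consider the instances satisfying Assumptions 1–2.*

*(a) If $d=1$, $\kappa\ge2$, $\mu R^2\ge9\varepsilon$ and $S\ge225$, no method finds an $\varepsilon$-solution with probability above $1/2$ on every instance, whatever its cost.*

*(b) If $d=2$, a number of comparisons polynomial in $\kappa$, $S$ and $\mu R^2/\varepsilon$ suffices with probability $2/3$.*

## 3 Conclusion

For $d\ge3$, we have determined the complexity of the Stochastic Order Oracle with additive zero-mean noise, up to logarithms. Asymmetry of the noise is harmless in itself, while a dominant atom raises the cost from $\varepsilon^{-1}$ to as much as $\varepsilon^{-3}$. Our results count comparisons only, and the method queries points at a polynomially large distance from $x^*$. Two questions remain open:

- the sharp rate for asymmetric noise when $d=2$;
- the complexity when queries are confined to a given bounded set.

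## References

[1] V. Smirnov, K. Kazistova, I. Sudakov, V. Leplat, A. Gasnikov, A. Lobanov. Ruppert–Polyak averaging for Stochastic Order Oracle. arXiv:2411.15866.

[2] A. Lobanov, A. Gasnikov, A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. arXiv:2402.09014.

[3] A. Saha, T. Koren, Y. Mansour. Dueling convex optimization. ICML, 2021.

[4] Q. Chen, K. Scheinberg, Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941.

[5] K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. NeurIPS, 2012.

[6] C. Zhang, T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454.

[7] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.

[8] A. Lobanov. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260.

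[9] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[10] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.

[11] A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. J. Econometrics, 2000.

[12] I. Lau, J. Scarlett. Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv:2509.21940.

[13] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[14] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[15] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

[16] Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 2021.

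[17] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

## A Appendix

### A.1 Conventions

After replacing $f(x)$ by $f(x\sqrt{\varepsilon/\mu})/\varepsilon$, we have $\mu=\varepsilon=1$, $L=\kappa$ and $S=\sigma^2$. Only Section A.4 keeps a general $\varepsilon$. We write "poly" for a fixed polynomial in the parameters whose logarithms $\tilde O$ hides. "With high probability" means failure probability $1/\mathrm{poly}$, for a polynomial of our choice.

**Queries.** Comparing $x+\gamma v$ with $x$ yields the bit $\mathbf 1\{\langle\nabla f(x)+\xi,v\rangle+r>0\}$, where $|r|\le\kappa\gamma\|v\|^2/2$ can be made arbitrarily small. We call this a query at $x$ in direction $v$. By Chebyshev's inequality, one query is a $3\sigma$-test.

**Amplification.** The majority of $\tilde O(1)$ repetitions of a test is correct with high probability. We always amplify, and we treat amplified tests as correct whenever the derivative exceeds the tolerance. Formally, we couple the run with one in which wrong answers are corrected.

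**Bisection.** Let $h$ be poly-Lipschitz on an interval $[t_0,t_1]$ of length at most poly, with $h(t_0)\le\tau$ and $h(t_1)\ge-\tau$. Suppose we learn the sign of $h(t)$ whenever $|h(t)|>\tau$. Bisection preserves both inequalities and finds $t$ with $|h(t)|\le2\tau$ in $\tilde O(1)$ steps. We use two special cases.

- *Circle search.* In any plane we can find a unit vector $v$ with $|\langle\nabla f(x),v\rangle|\le2\tau$. Test one direction and bisect the half-circle joining it to its opposite.
- *Line search.* On any line we can find a point where the derivative along the line is at most $2\tau$ in absolute value. By strong convexity, its value is within $2\tau^2$ of the minimum on the line.

### A.2 Proof of Lemma 1

We may assume $\tau\le3\sigma$, since otherwise one query suffices.

#### A.2.1 Reduction to a planar problem

**Perturbing the direction.** Replace $\mathbf e$ by the normalization of $\mathbf e+\alpha\zeta$, with $\zeta$ uniform in the unit ball. Take $\alpha=1/\mathrm{poly}$ so small that the derivative changes by at most $\tau/4$.

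For a fixed $\Delta$ with $\|\Delta\|>\rho$, the new direction satisfies $\mathbb P(|\langle\Delta,\mathbf e\rangle|\le\rho')=O(\sqrt d\rho'/(\alpha\rho))$. Put $r_0=\tau/(4\kappa)$ and fix a sufficiently small $\rho'=1/\mathrm{poly}$ with $\rho'\le r_0/1000$. Under Assumption 3, Markov's inequality gives, with probability $0.99$,

$$\mathbb P_{\xi,\xi'}(|\langle\xi-\xi',\mathbf e\rangle|>\rho')\ge p.\tag{2}$$

**The far point.** Take orthonormal vectors $\mathbf e,\mathbf e',\mathbf e''$ and a large $D=\mathrm{poly}$, to be chosen last. Using $3\sigma$-tests, a line search finds $A\in D\mathbf e''+\mathbb R\mathbf e$ with $|\langle\nabla f(A),\mathbf e\rangle|\le6\sigma$. A circle search then finds a unit vector $\mathbf w\in\mathrm{span}(\mathbf e',\mathbf e'')$ with $|\langle\nabla f(A),\mathbf w\rangle|\le6\sigma$. Let $\mathbf n$ be a unit vector in that span orthogonal to $\mathbf w$.

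Strong convexity gives $\langle\nabla f(A),A\rangle\ge\|A\|(\|A\|-\kappa R)$. Since $A\in\mathrm{span}(\mathbf e,\mathbf w,\mathbf n)$, it follows that $|\langle\nabla f(A),\mathbf n\rangle|\ge\|A\|-\kappa R-12\sigma$. After orienting $\mathbf n$ by one more test,

$$\lambda:=\langle\nabla f(A),\mathbf n\rangle/\|A\|\in[1/2,2\kappa].$$

Identify $V=\mathrm{span}(\mathbf e,\mathbf w)$ with $\mathbb R^2$, so that $\mathbf e=(1,0)$. Let $b$ be the projection of $\nabla f(A)$ on $V$. Both $\lambda$ and $b$ are unknown.

**Perturbing the point.** Replace $x$ by a uniform point of the disc of radius $r_0$ around it in $x+V$. Let $g$ be the projection on $V$ of the gradient at the new point. Then $g_1$ is within $\tau/2$ of the derivative to be tested.

For nonzero $v\in V$, the quantity $\langle g,v\rangle$ increases at rate at least $\|v\|$ along lines parallel to $v$. Integrating over such lines gives, for all $c$ and $\nu>0$,

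$$\mathbb P(|\langle g,v\rangle-c|\le\nu)\le\frac{2\nu}{r_0\|v\|}.\tag{3}$$

For $v\in V$ and $y\in\mathbb R$, define two ideal queries:

$$\text{near: }\ \mathbf 1\{\langle g+\xi,v\rangle>0\},\qquad\text{far: }\ \mathbf 1\{\langle b+\xi,v\rangle+\lambda y>0\}.$$

**Statement 1.** *Consider a procedure that makes poly ideal queries with $\|v\|,|y|\le\mathrm{poly}$. Suppose its near directions belong to a fixed set of poly vectors of norm at least one, and each $y$ has density at most poly given the past. Then it can be simulated, with one comparison per query, with error probability at most $0.01$.*

*Proof.* Query at $x$ in direction $v$, or at $A$ in direction $v+y\mathbf n/\|A\|$. The argument of the indicator differs from the ideal one by the finite-difference error and, in the far case, by $y\langle\xi,\mathbf n\rangle/\|A\|$. For any $\nu=1/\mathrm{poly}$, a large $D$ makes all these differences at most $\nu$ with high probability.

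The two runs then agree unless some ideal argument lies in $[-\nu,\nu]$. This has probability at most $\nu\cdot\mathrm{poly}$. For far queries, use the density of $y$. For near queries, use (3) and a union bound over calls and possible directions. Choose $\nu$ small, and then choose $D$. ∎

All procedures below satisfy these conditions, with bounds independent of $D$. We therefore work with ideal queries, and $\xi$ now denotes the projection of the noise on $V$. Put

$$z^*=(g-b)/\lambda,\qquad P=\mathbb P(\|\xi-\xi'\|>\rho').$$

Since $g_1/\lambda=z_1^*+b_1/\lambda$, we estimate these two terms separately.

#### A.2.2 Locating the mean

**Statement 2.** *With $\tilde O(1+\sigma^2/\tau^2)$ far queries we obtain $\hat y$ such that $|\lambda\hat y+b_1|\le\tau/8$ with probability $0.99$.*

*Proof.* Let $Y=-(b_1+\xi_1)/\lambda$. Then $\mathbb EY=-b_1/\lambda$ and $\mathbb EY^2\le37\sigma^2/\lambda^2$. The far query $(\mathbf e,y)$ returns $\mathbf 1\{Y<y\}$.

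Draw $y$ with density $1/(\Lambda y)$ on $[y_-,y_+]$, where $\Lambda=\log(y_+/y_-)$. Two queries give

$$\Lambda y\big(\mathbf 1\{Y\ge y\}-\mathbf 1\{Y'<-y\}\big),$$

where $Y'$ is an independent copy of $Y$. By the tail formula for expectations, this estimates $\mathbb EY$ with bias at most $y_-+\mathbb EY^2/y_+$. The bias is below $\tau/(16\lambda)$ for suitable $1/y_-,y_+\le\mathrm{poly}$. The second moment is at most $\Lambda\int_0^\infty y\,\mathbb P(|Y|\ge y)\,dy=\Lambda\mathbb EY^2/2$. Average $O(1+\Lambda\sigma^2/\tau^2)$ copies and apply Chebyshev's inequality. ∎

#### A.2.3 Confidence strips

Fix $v$. Let $F(y)$ be the probability that the far query $(v,y)$ returns 1, and let $y^*=\langle z^*,v\rangle$. The function $F$ is nondecreasing, and the near query returns 1 with probability $F(y^*)$. Put $\pi=\min\{F(y^*),1-F(y^*)\}$.

**Statement 3.** *A* probe *with budget $k\ge1$ and resolution $\omega$ uses $\tilde O(k)$ queries and returns an interval $[\ell,u]$. With high probability it contains $y^*$, and for every $m>0$ with $k\ge(\pi+m)/m^2$,*

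$$F(y^*+\omega)-F(y^*)\ge m\ \Rightarrow\ u\le y^*+2\omega,$$

$$F(y^*)-F(y^*-\omega)\ge m\ \Rightarrow\ \ell\ge y^*-2\omega.$$

*Proof.* Start from an interval of polynomial length known to contain $y^*$. Draw a pivot $y$ uniformly from its middle third. Form Bernstein confidence intervals for $F(y)$ and $F(y^*)$ from $\tilde O(k)$ queries each. If the first lies strictly above the second, move the right endpoint to $y$. Otherwise move the left endpoint to $y$. Stop when the length is at most $\omega$, and let $u$ be the right endpoint.

The right endpoint moves only if $F(y)>F(y^*)$, so $u\ge y^*$. Now suppose $\Delta=F(y)-F(y^*)\ge m$. Both bits have variance at most $\pi+\Delta$, and $k\ge(\pi+\Delta)/\Delta^2$, so the confidence intervals separate. Under the first premise, the left endpoint therefore stays below $y^*+\omega$, which gives $u\le y^*+2\omega$. A symmetric search gives $\ell$. ∎

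Each probe thus gives a strip $\{z:\ell\le\langle z,v\rangle\le u\}$ containing $z^*$.

#### A.2.4 Finding two thin strips

**Statement 4.** *With $\tilde O(\sigma^2\tau^{-2}p^{-1-2/q})$ queries we can construct a convex set $\mathcal K$ with the following properties, except with probability $0.03$. It contains $z^*$. If $P\ge p$ and $|g_1|\le3\sigma$, then $\lambda|z_1-z_1^*|\le\tau/8$ for all $z\in\mathcal K$.*

*Proof.* The set $\mathcal K$ is the intersection of the strips from all probes, so it contains $z^*$. For the second property, assume $P\ge p$ and $|g_1|\le3\sigma$. Put

$$G=g+\xi,\qquad T=G_2/G_1,\qquad v_t=(-t,1),\qquad B=10\sigma(100/p)^{1/q}.$$

Then $\langle G,v_t\rangle=G_1(T-t)$, $\mathbb P(|G_1|>B)\le p/100$, and $\lambda|z_1^*|\le9\sigma$.

**General position.** There are $T_0,1/r_*\le\mathrm{poly}$ such that, outside an event of probability $0.01$ for $g$, the following hold for probabilities over $\xi$:

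1. $\min\{\mathbb P(G_1>0),\mathbb P(G_1<0)\}\le P$.
2. $\mathbb P(|T|>T_0)\le p/100$.
3. $\mathbb P(T\notin I)\ge P/4$ for every interval $I$ of length at most $r_*$.

For property 1, averaging gives a point $a$ with $\mathbb P(\|\xi-a\|\le\rho')\ge1-P$. By (3), $|g_1+a_1|>\rho'$ with probability at least $0.998$. In that case $G_1$ has constant sign on this ball.

For the other two, choose $B_0=\mathrm{poly}$ with $\mathbb P(\|G\|>B_0)\le10^{-5}p$ for every $g$. Property 2 follows from (3), applied to $G_1$, and Markov's inequality. For an independent copy $G'$, with both norms at most $B_0$,

$$|T-T'|\ge|\det(g+\xi,\xi'-\xi)|/B_0^2.$$

The determinant is an affine function of $g$ whose gradient has norm $\|\xi-\xi'\|$. So (3) gives

$$\mathbb E_g\,\mathbb P\big(\|\xi-\xi'\|>\rho',\ |T-T'|\le r_*\big)\le2\cdot10^{-5}p+\frac{2r_*B_0^2}{r_0\rho'}.$$

For small $r_*$, Markov's inequality yields $\mathbb P(|T-T'|>r_*)\ge P/2$ with probability $0.999$. This implies property 3, because $\mathbb P(|T-T'|>r_*)\le2\mathbb P(T\notin I)$.

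By (3), almost surely $G$ also gives no mass to $\{G_1=0\}$ or to any of the finitely many lines used below.

Define the *mass* of a set $I$ of slopes as $\mathbb P(T\in I,\ |T|\le T_0,\ |G_1|\le B)$. The total mass is at least $1-P/50$.

**The search.** Let $N\in[500B/\tau,1000B/\tau]$ be a power of two. Put $J=1+\log_2N$ and $K=\lceil\log_2(2T_0/r_*)\rceil$. Run the following for every power of two $\hat\lambda\in[1/2,2\kappa]$, starting from $I_0=[-T_0,T_0]$. In round $k=0,\dots,K-1$:

- Split $I_k$ into $N$ cells of equal length $h$, and put $\omega=Bh/\hat\lambda$.
- For each $j=0,\dots,J-1$, sample $\tilde O(N2^{-j})$ cells uniformly. For each sampled cell $[t,t']$, probe $v_t$ and $v_{t'}$ with resolution $\omega$ and budget $900K^2J^24^j/p$.
- If the two probes return $[\ell,u]$ and $[\ell',u']$, *accept* the cell when $\min\{u,u'\}-\max\{\ell,\ell'\}\le5\omega$.
- If some run of $N/2$ consecutive cells contains all accepted cells, call it $I_{k+1}$. Otherwise stop.

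All endpoints lie in a fixed grid of polynomial size. The total cost is $\tilde O(\sum_jN2^j/p)=\tilde O(N^2/p)$, as claimed.

We analyze a run with $\lambda/2\le\hat\lambda\le\lambda$, for which $Bh\le\lambda\omega\le2Bh$.

**The search stops.** Put $\theta=P/(10K)$. We show by induction that the mass on either side of $I_k$ is at most $k\theta$. This holds for $k=0$. Given it for $k$, the interval $I_k$ has mass at least $1-P/50-P/5>\theta$. Let $\mathcal L$ be the shortest initial run of its cells with mass at least $\theta$.

Order the masses of the cells of $\mathcal L$ as $m_1\ge m_2\ge\cdots$, padding with zeros. Then $\theta\le\sum_{j<J}2^jm_{2^j}$. For some $j$, therefore, at least $2^j$ cells of $\mathcal L$ have mass at least $\theta/(J2^j)$. With high probability one of them is sampled at level $j$. Call it $[t,t']$, and let $m$ be its mass.

For $s\in\{t,t'\}$ we have $\mathbb P(T\le s)\le P/50+(k+1)\theta+m\le P+m$. Together with property 1, this shows that the near query in direction $v_s$ has $\pi\le2P+m$. The budget is thus at least $(\pi+m/2)/(m/2)^2$, so Statement 3 applies with gap $m/2$.

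At least half of the cell's mass has the same sign of $G_1$. Suppose this sign is positive; otherwise exchange the roles of $t$ and $t'$. On that part,

$$0<\langle G,v_t\rangle<\lambda\omega,\qquad-\lambda\omega<\langle G,v_{t'}\rangle<0.$$

Statement 3 gives $\ell\ge\langle z^*,v_t\rangle-2\omega$ and $u'\le\langle z^*,v_{t'}\rangle+2\omega$. These two inner products differ by $h|z_1^*|\le\omega$, so the cell is accepted.

If the search continues, $I_{k+1}$ contains this cell, and the mass to its left is at most $(k+1)\theta$. The right side is symmetric, which completes the induction.

If the search never stopped, $I_K$ would have length at most $r_*$, while $\mathbb P(T\notin I_K)\le P/5+P/50<P/4$. This contradicts property 3.

**Triangulation.** In the round where the search stops, two accepted cells have left endpoints $t_1,t_2$ with $|t_1-t_2|\ge Nh/2$.

Suppose the statement fails. By convexity, some $z\in\mathcal K$ has $\lambda|z_1-z_1^*|=\tau/8$. Then $\lambda|z_1|\le B$, so $h|z_1|\le\omega$. For an accepted cell $[t,t']$, both $\langle z,v_t\rangle$ and $\langle z^*,v_t\rangle$ therefore lie in

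$$[\max\{\ell,\ell'\}-\omega,\ \min\{u,u'\}+\omega],$$

an interval of length at most $7\omega$. Using this at $t_1$ and $t_2$ gives $|z_1-z_1^*|\,|t_1-t_2|\le14\omega$. Hence $\lambda|z_1-z_1^*|\le56B/N<\tau/8$, a contradiction. ∎

#### A.2.5 The test

If $z_1-\hat y$ has the same strict sign throughout $\mathcal K$, output that sign. Otherwise output the answer to one near query in direction $\mathbf e$.

Suppose the derivative exceeds $\tau$; the other case is symmetric. Then $g_1>\tau/2$ and $\lambda(z_1^*-\hat y)>3\tau/8$. Since $z^*\in\mathcal K$, the first rule never gives the wrong sign. There are three cases.

- If $g_1>3\sigma$, the near query is correct with probability at least $8/9$.
- If $g_1\le3\sigma$ and $P\ge p$, the first rule applies by Statement 4.
- If $P<p$, then (2) fails, so we are in the case $p\le(\tau/(100\sigma))^{q/(q-1)}\le0.03$. Take a ball $C$ of radius $\rho'$ with $\mathbb P(\xi\in C)\ge1-p$. Since $\mathbb E\xi_1=0$, Hölder's inequality gives $|\mathbb E[\xi_1\mid\xi\in C]|\le2\sigma p^{1-1/q}\le\tau/50$. Hence $|\xi_1|\le\tau/50+2\rho'<\tau/2$ on $C$, and the near query is correct with probability at least $0.97$.

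The exceptional events have total probability below $0.1$, so the error probability is below $1/3$. ∎

### A.3 Proof of Lemma 2

Enlarge $\sigma$ to $\max\{\sigma,\tau\}$. Construct the far point without perturbing $\mathbf e$, and compute $\hat y$ by Statement 2. Put $a_1=\langle a,\mathbf e\rangle$. The variance bound gives $|a_1|\le2\sigma+\rho$.

When $|b_1+a_1+\lambda y|>\rho$, the far query $(\mathbf e,y)$ gives the sign of this quantity with probability at least $3/4$. Bisection, with pivots uniform in the middle third, finds $\tilde y$ with $|b_1+a_1+\lambda\tilde y|\le2\rho$. Then $|\lambda(\hat y-\tilde y)-a_1|\le\tau/8+2\rho<\tau$. Output the sign of $\hat y-\tilde y$. ∎

### A.4 Proof of Lemma 3

#### A.4.1 Estimating a direction

**Statement 5.** *Let $g=\nabla f(x)$ with $\|g\|\ge\delta$. At cost $\tilde O(d+ds^2/\delta^2)$ we can compute a unit vector $h$ for which there is a scalar $c\ge0$ with the following property. For each fixed $u$, with high probability,*

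$$|\langle ch-g,u\rangle|\le\delta\|u\|\quad\text{and}\quad\|ch-g\|\le\delta\sqrt d.$$

*Proof.* Let $\|u\|=1$, and let $\Lambda$ be a sufficiently large integer of logarithmic size. Draw $\Lambda$ uniform unit vectors. With high probability, one has inner product at least $\|g\|/(2\sqrt d)$ with $g$. Run a sequential tournament among them, testing their normalized differences with tolerance $\delta/(8\Lambda\sqrt d)$. The winner $\mathbf w$ satisfies $c':=\langle g,\mathbf w\rangle\ge\|g\|/(4\sqrt d)$.

Take coordinates in a uniformly random orthonormal basis $(\mathbf e_i)$. With high probability, $|u_i|=O(\sqrt{\Lambda/d})$ and $|g_i|/c'=O(\sqrt\Lambda)$ for all $i$.

Put $J=\lceil\log_2d\rceil$ and $\tau_j=2^{-j/2}\delta_0$ for $0\le j\le J$. Bisection in $t$, with tests in the directions of $t\mathbf w-\mathbf e_i$, gives numbers $t_{ij}$ with $|c't_{ij}-g_i|\le\tau_j$. Each costs $\tilde O(1+2^js^2/\delta_0^2)$. With independent $\chi_{ij}\sim\mathrm{Bernoulli}(2^{-j})$, set

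$$\tilde h_i=t_{i0}+\sum_{j=1}^J2^j\chi_{ij}(t_{ij}-t_{i,j-1}).$$

Only the numbers that are needed are computed. With high probability there are $\tilde O(d2^{-j})$ of them at level $j$, and we abort otherwise. This gives the cost.

For the analysis, regard all $t_{ij}$ as generated in advance. Then

$$\langle c'\tilde h-g,u\rangle=\sum_iu_i(c't_{iJ}-g_i)+\sum_{i}\sum_{j\ge1}u_i(2^j\chi_{ij}-1)\,c'(t_{ij}-t_{i,j-1}).$$

The first sum is at most $\sqrt d\,\tau_J\le\delta_0$ in absolute value. The second has independent centered terms of size $O(\sqrt\Lambda\delta_0)$ and total variance at most $9J\delta_0^2$. Bernstein's inequality bounds it by $O(\Lambda^{3/2}\delta_0)$.

Take $\delta_0$ to be a small multiple of $\delta\Lambda^{-3/2}$, let $h$ be the direction of $\tilde h$ (arbitrary if $\tilde h=0$), and put $c=c'\|\tilde h\|$. The norm bound follows by applying the first bound to the standard basis vectors. ∎

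#### A.4.2 The case $\sqrt\kappa>d$

Put $\delta=\sqrt\varepsilon/8$ and $r=\delta/\sqrt{\kappa d}$. Start from the ball of radius $R+r$ around the origin. At the centroid $x_k$ of the current set, compute $h_k$ by Statement 5, and keep the half-space $\langle h_k,x_k-x\rangle\ge0$.

Suppose $\Delta=f(x_k)-f(x^*)>\varepsilon/2$. Then $\delta\le\|\nabla f(x_k)\|\le\sqrt{2\kappa\Delta}$ and $\|x_k-x^*\|\le\sqrt{2\Delta}$. For every $x$ with $\|x-x^*\|\le r$,

$$\langle c_kh_k,x_k-x\rangle\ge\Delta-\delta\sqrt{2\Delta}-r\big(\sqrt{2\kappa\Delta}+\delta\sqrt d\big)>0.$$

So the cut preserves the ball of radius $r$ around $x^*$.

By Grünbaum's theorem [17], a half-space through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume. Hence one of the first $N=\tilde O(d)$ centroids is an $\varepsilon/2$-solution.

Now pass through the centroids, each time replacing the current candidate by the result of a line search on the line joining it to $x_k$. With $\tau^2=\varepsilon/(4N)$, the total loss is at most $\varepsilon/2$. The overall cost is $\tilde O(d^2+d^2s^2/\varepsilon)$.

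#### A.4.3 The case $\sqrt\kappa\le d$

It suffices to turn a point $x_0$ with gap at most $E\ge\varepsilon$ into one with gap at most $E/2$, and to repeat this $\tilde O(1)$ times. Put

$$N=\lceil40\sqrt\kappa\rceil,\quad r=\sqrt{2E},\quad\tau=\frac{\sqrt{E/N}}{200},\quad\delta=\frac{\sqrt{E\min\{1,N/d\}}}{200}.$$

Set $z_0=x_0$. For $k=0,\dots,N-1$:

1. Obtain $y_k$ by a line search on the line through $x_k$ and $z_k$. If these points coincide, put $y_k=x_k$.
2. Compute $h_k$ at $y_k$ by Statement 5.
3. Obtain $x_{k+1}$ by a line search on $y_k+\mathbb Rh_k$.
4. Let $z_{k+1}$ be the projection of $z_k-rh_k/\sqrt N$ on the ball of radius $r$ around $x_0$.

The line searches increase $f$ by at most $4N\tau^2\le E/4$ in total. It is therefore enough to show that some $y_k$ has gap at most $E/4$.

Suppose none does, and write $g_k=\nabla f(y_k)$. Then $\|g_k\|\ge\delta$. Both $y_k$ and $z_k$ are within $2r$ of $x^*$, so $|\langle g_k,z_k-y_k\rangle|\le8\tau r$. By convexity and Statement 5,

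$$c_k\langle h_k,z_k-x^*\rangle\ge E/4-8\tau r-2\delta r\ge E/8.$$

Telescoping $\|z_k-x^*\|^2$ gives $\sum_k\langle h_k,z_k-x^*\rangle\le r\sqrt N$. Hence $\sum_k1/c_k\le8r\sqrt N/E$.

By smoothness, $f(x_{k+1})\le f(y_k)-\langle g_k,h_k\rangle^2/(2\kappa)+2\tau^2$. Summing gives $\sum_k\langle g_k,h_k\rangle^2\le4\kappa E$. Since $c_k\le|\langle g_k,h_k\rangle|+\delta\sqrt d$,

$$\sum_kc_k^2\le8\kappa E+2N^2E/200^2.$$

Jensen's inequality gives $N^3\le(\sum_k1/c_k)^2\sum_kc_k^2$. Therefore $N^2\le1024\kappa+0.0064N^2$, which contradicts the choice of $N$.

Since $N=O(d)$, the cost is $\tilde O(N(d+ds^2/\delta^2+s^2/\tau^2))=\tilde O(d\sqrt\kappa+d^2s^2/E)$. ∎

### A.5 Proof of Theorem 1

By Lemma 1, a test of constant tolerance costs $\tilde O(1+W)$, where $W$ is the last term of the claimed bound. Call this a *general test*. Fix $\rho_0=1/\mathrm{poly}$, specified below.

**Case 1: $\mathbb P(\|\xi-\xi'\|>\rho_0)\ge1/4$.** Lemma 1 with $p=1/8$ provides tests of cost $\tilde O(1+\sigma^2/\tau^2)$. Lemma 3 then finds a $1/2$-solution within the first two terms of the bound.

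**Case 2: otherwise.** By averaging, some $a$ satisfies $\mathbb P(\|\xi-a\|\le\rho_0)\ge3/4$. One query is then a $2\rho_0$-test for $f+\langle a,\cdot\rangle$.

We first estimate the direction of $a$. Start with $\mathbf n=\mathbf e_1$, the first standard basis vector. For $i=2,\dots,d$, a circle search with Lemma 2 finds a unit vector $v_i\in\mathrm{span}(\mathbf n,\mathbf e_i)$ with $|\langle a,v_i\rangle|\le1/(4\sqrt d)$. Replace $\mathbf n$ by a unit vector of this plane orthogonal to $v_i$.

At the end, $\mathbf n,v_2,\dots,v_d$ are orthonormal. The projection $a_\perp$ of $a$ on $\mathbf n^\perp$ therefore has norm at most $1/4$. This step costs $\tilde O(d+d^2\sigma^2)$.

Let $u=f+\langle a_\perp,\cdot\rangle$. Let $x(t)$ minimize $u$ on $H_t=\{x:\langle\mathbf n,x\rangle=t\}$, and put $\psi(t)=u(x(t))$. The function $\psi$ is convex and $\kappa$-smooth, its minimizer satisfies $|t|\le R+1$, and

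$$\nabla f(x(t))=\psi'(t)\,\mathbf n-a_\perp.$$

On $H_t$, the functions $u$ and $f+\langle a,\cdot\rangle$ differ by a constant. Also $\|x(t)\|\le\mathrm{poly}$ for $|t|\le R+1$. So Lemma 3, with $s=0$, finds a point $\hat x(t)$ within $1/(20\kappa)$ of $x(t)$ at cost $\tilde O(d\min\{d,\sqrt\kappa\})$.

We take $\rho_0$ to be one eighth of the smallest tolerance requested here or from Lemma 2. These tolerances do not depend on $\rho_0$.

A general $1/20$-test at $\hat x(t)$ in direction $\mathbf n$ is a $1/10$-test for $\psi$. Bisection finds $t$ with $|\psi'(t)|\le1/5$. Then $\|\nabla f(\hat x(t))\|\le1/5+1/4+1/20=1/2$, so $\hat x(t)$ is a $1/8$-solution.

**Combining the cases.** Run both procedures. If one exceeds its budget or its polynomial bound on the iterates, stop it and let it return $0$. With high probability, one of the two outputs is a $1/2$-solution. A line search through them with general $1/2$-tests loses at most another $1/2$. Only $\tilde O(1)$ general tests are used. ∎

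### A.6 Proof of Theorem 2

Here $R\ge30$, and every $1$-solution lies within $\sqrt2$ of $x^*$. Let $N$ be the number of comparisons. We prove each term separately.

#### A.6.1 The last term

For $\sigma<80$ this term is a constant and is covered by Section A.6.3. Let $\sigma\ge80$, fix $a$ with $\|a\|=10$, and put

$$f_0(x)=\tfrac12\|x\|^2-\langle a,x\rangle,\qquad f_1(x)=f_0(x)+5\sqrt{25+\|x\|^2}.$$

Both Hessians lie between $I$ and $2I$. The minimizers are $a$ and $ta/10$, where $t+5t/\sqrt{25+t^2}=10$. This equation gives $t\ge5$, so the minimizers are at least $5/\sqrt2>2\sqrt2$ apart. A successful method therefore distinguishes $f_0$ from $f_1$.

Let $\zeta$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Khintchine's inequality and $\|\zeta\|\le\sqrt d$ give $\|\langle\zeta,\mathbf e\rangle\|_{L^q}\le k:=\sqrt{\min\{q,d\}}$. For $(40/\sigma)^{q/(q-1)}\le\alpha\le1/2$, put $M=\sigma\alpha^{-1/q}/(2k)$ and

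$$\xi=\begin{cases}a&\text{with probability }1-\alpha,\\[2pt]-\frac{1-\alpha}{\alpha}a+M\zeta&\text{with probability }\alpha.\end{cases}$$

Then $\mathbb E\xi=0$ and $\|\langle\xi,\mathbf e\rangle\|_{L^q}\le20\alpha^{1/q-1}+\alpha^{1/q}Mk\le\sigma$.

On the first branch, both sample functions are strictly increasing functions of $\|x\|$, so all answers coincide. On the second branch, we use that $f_1-f_0$ is $5$-Lipschitz. For a fixed pair $(x,y)$, replacing $f_0$ by $f_1$ has the same effect as shifting $\zeta$ by a vector $v$ parallel to $x-y$, with $\|v\|\le5/M$.

Let $\varphi$ be the square root of the density of $\zeta$. Then $\int\langle\nabla\varphi,v\rangle^2=\pi^2\|v\|^2/4$, so

$$1-\int\varphi(z)\varphi(z-v)\,dz\le\pi^2\|v\|^2/8\le31/M^2.$$

By data processing, the two distributions of any answer have Hellinger affinity at least $1-\eta$, where $\eta=31\alpha/M^2$. By induction over the calls, the two transcripts have affinity at least $(1-\eta)^N$. Their total variation distance is thus at most $\sqrt{2N\eta}$. It must be at least $1/3$, so

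$$N=\Omega\big(\sigma^2\alpha^{-1-2/q}/\min\{q,d\}\big).$$

The smallest admissible $\alpha$ gives $N=\Omega(\sigma^{3q/(q-1)}/\min\{q,d\})$. This includes the case $q=\infty$.

By the symmetry of $\zeta$, a sample from the second branch is at distance at least $20$ from $a$ with probability at least $1/2$. Hence $\mathbb P(\|\xi-\xi'\|>1)\ge\alpha/2$. Taking $\alpha=\max\{4p,(40/\sigma)^{q/(q-1)}\}$ proves the claim about (1).

#### A.6.2 The second term

Take $f(x)=\frac12\|x-\theta\|^2$ with $\theta\sim\mathcal N(0,\frac{100}dI)$, and $\xi\sim\mathcal N(0,s^2I)$ with $s^2=\sigma^2/q$. A call reveals at most $\langle\theta-\xi,\mathbf e\rangle$ for a chosen unit vector $\mathbf e$. Given these numbers, the posterior of $\theta$ is Gaussian with precision matrix

$$\tfrac d{100}I+s^{-2}\sum_k\mathbf e_k\mathbf e_k^T.$$

If $N\le d^2s^2/100$, its trace is at most $d^2/50$, so its determinant is at most $(d/50)^d$. A ball of radius $\sqrt2$ has volume at most $(4\pi e/d)^{d/2}$, and therefore posterior probability at most $(4e/100)^{d/2}<1/3$.

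However, $\|\theta\|\le30$ with probability at least $8/9$, so the method succeeds with probability at least $16/27$. Thus $N>d^2\sigma^2/(100q)$.

#### A.6.3 The first term

Take $\xi=0$ and $f(x)=\frac12\|x-\theta\|^2$, with $\theta$ uniform in the ball of radius $30$. For a fixed random seed there are at most $3^N$ outputs. Hence $3^N(\sqrt2/30)^d\ge2/3$, and $N\ge d$. This suffices for $\kappa<49$.

For $\kappa\ge49$ we use [9, Theorem 2.1]. It concerns convex $L$-smooth functions with a minimizer in the ball of radius $R$, where $LR^2\ge32\varepsilon$. It states that a randomized method needs $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ exact function values to find an $\varepsilon$-solution with probability $2/3$.

Let $h$ be convex and $(\kappa-1)$-smooth, with a minimizer in the unit ball. Then $f=h+\frac12\|\cdot\|^2$ satisfies Assumption 1, and each comparison for $f$ can be computed from two values of $h$. A $1$-solution for $f$ is a $3/2$-solution for $h$. The cited bound gives $N=\Omega(d\min\{d,\sqrt\kappa\})$. ∎

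### A.7 Proof of Theorem 3

**(a)** Here $\sigma\ge15$. Let $\xi=\pm\sigma$ with equal probabilities, and put

$$f_\pm(x)=\frac34x^2\pm\frac{4\sigma}\pi\sin\frac{3\pi x}{4\sigma}.$$

Then $1\le f_\pm''\le2$ and $f_\pm'(0)=\pm3$, so Assumption 1 holds with $R=3$.

For each value of $\xi$, both functions $f_\pm(x)+\xi x$ are strictly convex and symmetric about $-2\xi/3$. They therefore order all pairs of points identically. But $f_+$ has gap at least $9/4$ on $x\ge0$, and $f_-$ has gap at least $9/4$ on $x\le0$. No output is a $1$-solution for both.

**(b)** Lemma 1 uses the third dimension only to implement far queries. We implement them in the plane, with $b=0$, at polynomial cost. Lemma 3 then completes the proof.

Let $\mathbf n$ be a unit vector parallel to $(1,2T_0)$. Every direction used in Section A.2, once normalized to a unit vector $v$, satisfies $|\langle\mathbf n,v\rangle|\ge1/\mathrm{poly}$. As in Section A.2.1, a line search on $D\mathbf n+\mathbf n^\perp$ gives a point $A$ such that, after orienting $\mathbf n$,

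$$\|\nabla f(A)-\lambda\|A\|\mathbf n\|\le6\sigma,\qquad\lambda\in[1/2,2\kappa].$$

Fix $v$ and consider the chord slope $s(\ell)=(f(A)-f(A-\ell v))/\ell$. It decreases in $\ell$ at a rate between $1/2$ and $\kappa/2$, and $s(0)=\lambda\|A\|\langle\mathbf n,v\rangle+O(\sigma)$. Comparing the ends of the chord gives the sign of $s(\ell)+\langle\xi,v\rangle$. Bisection therefore finds $\ell$ with $|s(\ell)|\le6\sigma$. For large $D$, this forces $|s(0)|/\kappa\le|\ell|\le3|s(0)|$.

Given $|y|\le\mathrm{poly}$, put $h=y\ell/(\|A\|\langle\mathbf n,v\rangle)$. Then $|h|\le\mathrm{poly}$, independently of $D$. The chord from $A-\ell v$ to $A+hv$ has slope

$$\frac{\ell s(\ell)+hs(0)+O(\kappa h^2)}{\ell+h}=s(\ell)+\lambda y+O(\mathrm{poly}/D).$$

This is a far query with the common scale $\lambda$, but with an offset $s(\ell)$ that depends on $v$. Statement 2, repeated with a median, estimates $-s(\ell)/\lambda$ to any inverse-polynomial accuracy at polynomial cost. Adding this estimate to $y$ removes the offset, up to the error $\nu$ allowed in the proof of Statement 1. As before, $D$ is chosen last. ∎
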